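\documentclass[oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fact}[thm]{Fact}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{alg}[thm]{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\dom}{dom}

\begin{document}
\title{A short proof of the convergence of Dykstra splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Pang's theorem that Dykstra splitting, with
arbitrary blocks and supporting halfspace steps, minimizes a sum of closed
convex functions and a quadratic without a constraint qualification. The
algorithm is analyzed through one inequality, which compares a dual iterate
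first with its predecessor and then with an arbitrary dual point. No cluster
point is extracted, and the proof gives norm convergence in any Hilbert
space. We also show that the exponent $1/2$ in the theorem's growth
assumption on the dual variables cannot be increased.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $X$ be a real Hilbert space, let $x_0\in X$, and let
$h_1,\dots,h_r:X\to\mathbb{R}\cup\{\infty\}$ be closed proper convex
functions. Dykstra splitting minimizes
\begin{equation}\label{eq:P}
P(x):=\tfrac12\|x-x_0\|^2+\sum_{i=1}^r h_i(x)
\end{equation}
by treating a few of the $h_i$ at a time. Our purpose is to simplify the
proof of its convergence theorem, \cite[Theorem 2.10]{Pan17a}.

\subsection{Dykstra's algorithm}

When the $h_i$ are indicator functions, the method is Dykstra's projection
algorithm \cite{Dyk83}, which converges by the theorem of Boyle and Dykstra
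\cite{BD86}. Han \cite{Han88} and Gaffke and Mathar \cite{GM89} identified it
as block coordinate ascent on the dual problem. For general $h_i$,
convergence was proved in \cite{Han89,Tse93} under constraint qualifications,
and in \cite{BC08} for $r=2$ without them. Pang \cite{Pan17a} removed both
restrictions in finite dimensions. His theorem also allows blocks that
overlap and vary, and the SHQP (supporting halfspace and quadratic
programming) steps of \cite{Pan16}.

Pang's proof, adapted from \cite{GM89} and reused in \cite{Pan17b,Pan18}, is
the simplest one we know of at this level of generality. It bounds the primal
iterates, extracts a cluster point along a special subsequence, and checks
that this point is feasible. It then rewrites the dual value in terms of the
values of the $h_i$ at different iterates, and passes to the limit by lower
semicontinuity. For cyclic projections, Pinto \cite{Pin23} avoids compactness
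by means of a quantitative reworking of the Boyle--Dykstra argument.

\subsection{Block coordinate minimization}

The usual analysis of block coordinate methods combines a lower bound on the
progress of a sweep with an upper bound on the remaining error, the latter
obtained by comparison with an optimal solution \cite{BT13}. It is applied to
Dykstra splitting in \cite[Section 3]{Pan17a}, assuming that a dual solution
exists and keeping the dual iterates bounded. Wang and Pong \cite{WP23} also
argue on the dual side, under a relative interior condition, and Park
\cite{Par26} determines the sharp contraction factor of the dual objective
for cyclic projections. In our setting, the dual may have no solution and its
iterates may be unbounded.

\subsection{Contributions of this paper}

We observe that the point of comparison need not be optimal. Fix any dual
point $u$, and suppose that the dual values stay a fixed amount below the
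value at $u$. The $n$th dual iterate is within $O(\sqrt n)$ of $u$, so
concavity forces the $n$th sweep to move the primal iterate by at least a
multiple of $1/\sqrt n$. That sweep then raises the dual value by at least a
multiple of $1/n$, which is impossible since the dual values are bounded
above. Hence they tend to their supremum, and the duality gap controls the
primal error.

Section \ref{sec:main} carries this out, with the following gains.
\begin{itemize}
\item[(A)] The progress bound and the error bound are two instances of one
inequality, Lemma \ref{lem:compare}, which has a three-line proof.
\item[(B)] The cluster point, its feasibility and the semicontinuity limit
are not needed, and no $h_i$ is evaluated at an iterate. We use instead the
absence of a duality gap, a standard fact that does not involve the
algorithm. We include its short proof.
\item[(C)] The space $X$ may be infinite dimensional.
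\end{itemize}
The inequalities \eqref{eq:gap} and \eqref{eq:ascent} below appear in
\cite{GM89,Pan17a}, and \eqref{eq:error} appears in
\cite[Section 3]{Pan17a} for optimal $u$. The use of the harmonic series goes
back to \cite{Dyk83,BD86}.

Sections \ref{sec:rate} and \ref{sec:sharp} are not needed for the main
proof. The first reads off the $O(1/n)$ rate from the same two bounds. The
second shows that the theorem fails if $\sqrt n$ is replaced by any larger
power of $n$, so the threshold given by the harmonic series is the true one.

\subsection{Notation}

We write $f^*$ for the conjugate of $f$, $\partial f$ for its
subdifferential, and $\delta_H$ for the indicator function of a set $H$. Thus
$\delta_H^*$ is the support function of $H$. Apart from Fenchel's inequality,
we use only the following textbook facts; see, for example, \cite{BC11}.

\begin{fact}\label{fact}
(Convex analysis) Let $f$ be a proper convex function on a Hilbert space.
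\begin{enumerate}
\item[(a)] If $f$ is closed, then $f^*$ is proper and $f^{**}=f$.
\item[(b)] If $f$ is bounded above near a point, it has a subgradient there.
\item[(c)] If $g$ is convex and differentiable, then $z$ minimizes $f+g$ if
and only if $-\nabla g(z)\in\partial f(z)$.
\end{enumerate}
\end{fact}

\section{Convergence of Dykstra splitting}\label{sec:main}

Let $\alpha:=\inf P$ and $\bar C:=\bigcap_{i=1}^r\operatorname{cl}\dom h_i$.
For a nonempty set $H\supset\bar C$, adding the function $h_{r+1}:=\delta_H$
to $P$ changes nothing. For $x\in X$ and $z\in X^{r+1}$, define
\begin{align*}
x(z)&:=x_0-\sum_{i=1}^{r+1}z_i,\\
F_H(z)&:=\tfrac12\|x_0\|^2-\tfrac12\|x(z)\|^2-\sum_{i=1}^{r+1}h_i^*(z_i),\\
L_H(x,z)&:=\tfrac12\|x-x_0\|^2
 +\sum_{i=1}^{r+1}\big[\langle x,z_i\rangle-h_i^*(z_i)\big].
\end{align*}
The dual objective $F_H$ and the Lagrangian $L_H$ take values in
$[-\infty,\infty)$. Completing the square and applying Fenchel's inequality
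give
\begin{equation}\label{eq:gap}
F_H(z)+\tfrac12\|x-x(z)\|^2=L_H(x,z)\le P(x).
\end{equation}
On $U:=X^r\times\{0\}$, these functions do not depend on $H$, and we drop the
subscript. The dual of \eqref{eq:P} has value
$\beta:=\sup_{u\in U}F(u)$, and $\beta\le\alpha$ by \eqref{eq:gap}.

\subsection{Algorithm description and commentary}

\begin{alg}\label{alg}
(Extended Dykstra's algorithm \cite[Algorithm 2.1]{Pan17a}) Fix an integer
$\bar w\ge1$ and a point $z^{1,0}\in U$, and set $H^{1,0}=X$. For
$n=1,2,\dots$, perform Steps 1--3 for $w=1,\dots,\bar w$, and then perform
Step 4.
\begin{enumerate}
\item[1.] Choose $S_{n,w}\subset\{1,\dots,r+1\}$. If $r+1\in S_{n,w}$, choose
a set $\tilde C^{n,w}$ with $\bar C\subset\tilde C^{n,w}\subset H^{n,w-1}$.
Otherwise, set $\tilde C^{n,w}=H^{n,w-1}$.
\item[2.] With $h_{r+1}=\delta_{\tilde C^{n,w}}$, let $z^{n,w}$ be a solution
of
\begin{equation}\label{eq:block}
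\min_z\Big\{\tfrac12\|x(z)\|^2+\sum_{i\in S_{n,w}}h_i^*(z_i)\;:\;
z_i=z_i^{n,w-1}\text{ for }i\notin S_{n,w}\Big\}.
\end{equation}
\item[3.] If $r+1\in S_{n,w}$, choose $H^{n,w}\supset\bar C$ with
$\delta^*_{H^{n,w}}(z_{r+1}^{n,w})=\delta^*_{\tilde C^{n,w}}(z_{r+1}^{n,w})$.
Otherwise, set $H^{n,w}=H^{n,w-1}$.
\item[4.] Choose $z^{n+1,0}\in X^{r+1}$ and $H^{n+1,0}\supset\bar C$ with
$F_{H^{n+1,0}}(z^{n+1,0})\ge F_{H^{n,\bar w}}(z^{n,\bar w})$.
\end{enumerate}
\end{alg}

\begin{rem}
(Relation to \cite{Pan17a}) Pang sorts the $h_i$ into finite functions,
general closed functions and indicator functions; we do not need the
distinction. His block problem includes the constant terms $h_i^*(z_i)$ for
$i\notin S_{n,w}$. Omitting them has no effect when they are finite, and
keeps the step meaningful when they are not. His aggregation step preserves
$\sum_i z_i$ and the components of $z$ that do not belong to sets, and it
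does not increase the sum of the support function terms. It is therefore a
special case of Step 4.
\end{rem}

We abbreviate
\[
v^{n,w}:=\sum_{i=1}^{r+1}z_i^{n,w},\quad
x^{n,w}:=x_0-v^{n,w},\quad
F^{n,w}:=F_{H^{n,w}}(z^{n,w}),\quad
F_n:=F^{n,\bar w},
\]
and let $p(n,i)$ be the last $w$ for which $i\in S_{n,w}$. By Fact
\ref{fact}(c), a feasible point $z^{n,w}$ of \eqref{eq:block} is optimal
exactly when, with $h_{r+1}=\delta_{\tilde C^{n,w}}$,
\begin{equation}\label{eq:opt}
x^{n,w}\in\partial h_i^*(z_i^{n,w})\quad\text{for all }i\in S_{n,w}.
\end{equation}

\subsection{Convergence of Algorithm \ref{alg}}

The hypotheses are those of \cite[Assumption 2.9]{Pan17a}, except that (c) is
required only at the end of each sweep.

\begin{assumption}\label{ass}
(Standing hypotheses)
\begin{enumerate}
\item[(a)] The value $\alpha$ is finite.
\item[(b)] For every $n$, $\bigcup_{w=1}^{\bar w}S_{n,w}=\{1,\dots,r+1\}$.
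\item[(c)] For some constants $A$ and $B$ and every $n$,
$\sum_{i=1}^{r+1}\|z_i^{n,\bar w}\|\le A\sqrt n+B$.
\item[(d)] Each problem \eqref{eq:block} has a solution.
\end{enumerate}
\end{assumption}

Our first lemma is standard, and we prove it by the perturbation method of
\cite{Roc74}.

\begin{lem}\label{lem:nogap}
(No duality gap) If $\alpha$ is finite, then $P(x^*)=\alpha=\beta$ for some
$x^*\in X$.
\end{lem}

\begin{proof}
For $q\in X$, let
\[
\varphi(q):=\sup_{u\in U}\,\min_{x\in X}\big[L(x,u)+\langle q,x\rangle\big].
\]
By \eqref{eq:gap}, the minimum is attained at $x=x(u)-q$, and
$\varphi(0)=\beta$. The function $\varphi$ is concave because the bracket is
concave in $(u,q)$. It is nowhere $+\infty$ (fix $x\in\dom P$), and it is
bounded below on bounded sets (fix $u$ with $F(u)$ finite). By Fact
\ref{fact}(b), there is an $x^*$ with
$\varphi(q)\le\beta+\langle q,x^*\rangle$ for all $q$. Given $u\in U$, take
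$q=x(u)-x^*$, so that the minimum is attained at $x^*$. This yields
$L(x^*,u)\le\beta$. Taking the supremum over $u$ and using $h_i^{**}=h_i$, we
get $P(x^*)\le\beta\le\alpha$.
\end{proof}

\begin{lem}\label{lem:compare}
(Comparing two dual points) Fix $H$, and let $z,u,y\in X^{r+1}$. Suppose that
for each $i$, either $y_i\in\partial h_i^*(z_i)$ or $u_i=z_i$. Then
\[
F_H(u)+\tfrac12\|x(z)-x(u)\|^2
\le F_H(z)+\sum_{i=1}^{r+1}\|x(z)-y_i\|\,\|u_i-z_i\|.
\]
\end{lem}

\begin{proof}
In both cases, $h_i^*(u_i)\ge h_i^*(z_i)+\langle y_i,u_i-z_i\rangle$. Summing
over $i$ gives
$L_H(x,u)\le L_H(x,z)+\sum_i\langle x-y_i,u_i-z_i\rangle$ for every $x$. Put
$x=x(z)$ and use the identity in \eqref{eq:gap}.
\end{proof}

The next theorem contains \cite[Theorem 2.10]{Pan17a}.

\begin{thm}\label{thm:main}
(Convergence) Under Assumption \ref{ass}, the iterates $x^{n,\bar w}$ of
Algorithm \ref{alg} converge in norm to the minimizer $x^*$ of $P$, and
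$F_n\to\alpha=\beta$. Moreover:
\begin{enumerate}
\item[(i)] The sequence $\{F_n\}$ is nondecreasing, and
$\sum_{n=1}^\infty\sum_{w=1}^{\bar w}\|v^{n,w}-v^{n,w-1}\|^2<\infty$.
\item[(ii)] The points $v^{n,w}$, where $n\ge1$ and $1\le w\le\bar w$, form a
bounded set.
\item[(iii)] Along some subsequence $\{n_k\}$, the points $v^{n_k,\bar w}$
converge to a limit $v^*$, and
$\langle v^{n_k,\bar w}-v^{n_k,p(n_k,i)},z_i^{n_k,\bar w}\rangle\to0$ for
$i=1,\dots,r+1$.
\item[(iv)] For any such subsequence, $x_0-v^*=x^*$ and
$F_{n_k}\to\frac12\|v^*\|^2+\sum_{i=1}^r h_i(x_0-v^*)$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\gamma_n:=\sum_{w=1}^{\bar w}\|x^{n,w}-x^{n,w-1}\|$. Each $F_n$ is
finite, since every component of $z^{n,\bar w}$ comes from solving a problem
\eqref{eq:block}. Also $F_n\le\alpha$ by \eqref{eq:gap}.

\textbf{Proof of (i):} Apply Lemma \ref{lem:compare} with
$H=\tilde C^{n,w}$, $z=z^{n,w}$, $u=z^{n,w-1}$ and $y_i=x^{n,w}$ for all $i$.
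Its hypothesis holds by \eqref{eq:opt}, and the sum on the right vanishes.
Step 1 gives $F^{n,w-1}\le F_H(u)$, and Step 3 gives $F_H(z)=F^{n,w}$. Hence
\begin{equation}\label{eq:ascent}
F^{n,w-1}+\tfrac12\|x^{n,w}-x^{n,w-1}\|^2\le F^{n,w}.
\end{equation}
Summing over $w$ and using Step 4, we obtain for $n\ge2$
\begin{equation}\label{eq:sweep}
\gamma_n^2\le\bar w\sum_{w=1}^{\bar w}\|x^{n,w}-x^{n,w-1}\|^2
\le2\bar w\,(F_n-F_{n-1}).
\end{equation}
This proves (i) and shows that $\sum_n\gamma_n^2<\infty$. As $\sum_n 1/n$
diverges, $\sqrt{n_k}\,\gamma_{n_k}\to0$ along some subsequence $\{n_k\}$.

\textbf{Proof of convergence:} Fix any $u\in U$. Apply Lemma
\ref{lem:compare} with $H=\tilde C^{n,p(n,r+1)}$, $z=z^{n,\bar w}$ and
$y_i=x^{n,p(n,i)}$. The $i$th component does not change after step $p(n,i)$
of the sweep, so $y_i\in\partial h_i^*(z_i)$ by \eqref{eq:opt}, and
$F_H(z)=F_n$ by Step 3. Since $\|x^{n,\bar w}-y_i\|\le\gamma_n$, we get
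\begin{equation}\label{eq:error}
F(u)\le F_n+\gamma_n\sum_{i=1}^{r+1}\|z_i^{n,\bar w}-u_i\|.
\end{equation}
By Assumption \ref{ass}(c), the last term tends to $0$ along $\{n_k\}$. So
$F(u)\le\lim_nF_n$ for every $u\in U$, and Lemma \ref{lem:nogap} gives
$\lim_nF_n=\beta=\alpha$. For any minimizer $x^*$ of $P$, which exists by the
same lemma, \eqref{eq:gap} and \eqref{eq:ascent} now give, for $n\ge2$ and
all $w$,
\begin{equation}\label{eq:primal}
\tfrac12\|x^{n,w}-x^*\|^2\le\alpha-F^{n,w}\le\alpha-F_{n-1}\to0.
\end{equation}

\textbf{Proof of (ii)--(iv):} By \eqref{eq:primal},
$v^{n,w}\to x_0-x^*$ for each $w$. Together with $F_n\to P(x^*)$, this gives
(ii), (iv) and the first half of (iii). The inner products in (iii) are at
most $\gamma_{n_k}(A\sqrt{n_k}+B)$ in absolute value, so they tend to $0$.
\end{proof}

\begin{rem}
(The classical case) Suppose that each $S_{n,w}$ is a singleton and that
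Step 4 changes nothing. Then \eqref{eq:block} is a proximal step, so
Assumption \ref{ass}(d) holds. So does (c), by the argument of \cite{BD86}:
the proof of (i) did not use (c), and
\[
\sum_i\|z_i^{n,\bar w}\|-\sum_i\|z_i^{1,0}\|
\le\sum_{m=1}^n\gamma_m
\le\sqrt n\,\Big(\sum_{m=1}^\infty\gamma_m^2\Big)^{1/2}.
\]
Taking all the sets $\tilde C^{n,w}$ and $H^{n,w}$ to be $X$, we obtain the
norm convergence of cyclic Dykstra splitting in Hilbert space whenever $P$ is
proper. This includes the Boyle--Dykstra theorem. For conditions that allow
larger blocks, see \cite[Proposition 2.11]{Pan17a}.
\end{rem}

\section{The $O(1/n)$ rate for bounded dual iterates}\label{sec:rate}

Choosing $u$ optimal in \eqref{eq:error} recovers the usual rate argument of
\cite{BT13} and \cite[Theorem 3.2]{Pan17a}. The latter also gives conditions
for the dual iterates to be bounded, which we simply assume here.

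\begin{prop}
(Convergence rate) Suppose that Assumption \ref{ass} holds, that
$\{z^{n,\bar w}\}$ is bounded, and that $F(u)=\beta$ for some $u\in U$. Then
$\alpha-F_n=O(1/n)$ and $\|x^{n,\bar w}-x^*\|=O(1/\sqrt n)$.
\end{prop}

\begin{proof}
Let $g_n:=\alpha-F_n$. By \eqref{eq:error} and \eqref{eq:sweep}, there is a
$c>0$ with $g_{n-1}\ge g_n+g_n^2/c$ for $n\ge2$. If $g_n>0$, taking
reciprocals gives
\[
\frac1{g_{n-1}}\le\frac1{g_n}-\frac1{c+g_n}\le\frac1{g_n}-\frac1{c+g_1}.
\]
Hence $g_n\le(c+g_1)/n$, and \eqref{eq:primal} gives the second claim.
\end{proof}

\section{Sharpness of the growth condition}\label{sec:sharp}

In the example below, the iterates slide along a curve of rays of a cone and
lose only part of their length. This device is borrowed from Hundal's example
for alternating projections \cite{Hun04}.

\begin{prop}
(The exponent $1/2$ is optimal) For every $\theta>1/2$, there is a run of
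Algorithm \ref{alg} in $X=\mathbb{R}^3$ with $r=2$ that satisfies Assumption
\ref{ass}(a), (b) and (d) and has $\sum_i\|z_i^{n,w}\|=O(n^\theta)$, but for
which $x^{n,\bar w}$ converges to a point other than $x^*$.
\end{prop}

\begin{proof}
Choose $a>1/2$ and $b>1$ with $ab\le\theta$. Let $e:=(0,0,1)$, and for $s>0$
let
\[
\xi(s):=(s,s^b,1),\qquad
\nu(s):=\Big(\frac{b}{(b-1)s},\,-\frac1{(b-1)s^b},\,-1\Big).
\]
Let $C_1$ be the closed convex cone generated by $\{\xi(s):0<s\le1\}$, and
let $C_2:=\mathbb{R}e$. Take $h_i=\delta_{C_i}$ and $x_0=0$, so that $x^*=0$.
For $\tau>0$,
\[
\langle\nu(s),\xi(\tau s)\rangle=-\kappa(\tau),\quad\text{where }
\kappa(\tau):=\frac{\tau^b-b\tau+b-1}{b-1}.
\]
The function $\kappa$ is convex, with $\kappa(0)=1$ and
$\kappa(1)=\kappa'(1)=0$. So $\kappa\ge0$, and for $s\le1$ the vector
$\nu(s)$ is normal to $C_1$ at every positive multiple of $\xi(s)$.

For $n\ge0$, let $s_n:=(n+1)^{-a}$, $\xi_n:=\xi(s_n)$ and $\nu_n:=\nu(s_n)$.
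Define
\begin{equation}\label{eq:rho}
\rho_0:=1,\qquad
\rho_n:=\rho_{n-1}\,\frac{1-\kappa(s_n/s_{n-1})}{\|\xi_n\|^2}.
\end{equation}
Here $0\le\kappa(s_n/s_{n-1})<1$, $\kappa(s_n/s_{n-1})=O(n^{-2})$ and
$1\le\|\xi_n\|^2=1+O(n^{-2a})$. Since $2a>1$, the numbers $\rho_n$ decrease
to some $\rho>0$.

Take $\bar w=2$, $S_{n,1}=\{1,3\}$ and $S_{n,2}=\{2,3\}$. Let
$\tilde C^{n,1}$, $H^{n,1}$ and $\tilde C^{n,2}$ all be the plane
$\Pi_n:=\operatorname{span}\{e,\xi_n\}$, which contains $\bar C$, and let
$H^{n,0}=H^{n,2}=X$. Put
\begin{align*}
z^{n,0}&:=\rho_{n-1}\big(\nu_{n-1},\,-\nu_{n-1}-e,\,0\big),\\
z^{n,1}&:=\big(\rho_n\nu_n,\,-\rho_{n-1}(\nu_{n-1}+e),\,d_n\big),\\
z^{n,2}&:=z^{n+1,0},
\end{align*}
where $d_n:=\rho_{n-1}(\nu_{n-1}+e)-\rho_n(\nu_n+\xi_n)$. Each step changes
only the components in its block, and $x^{n,1}=\rho_n\xi_n$ and
$x^{n,2}=\rho_ne$.

It remains to check \eqref{eq:opt}, which says that each updated $z_i^{n,w}$
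is normal to the $i$th set at $x^{n,w}$. For $w=1$, we have
$x^{n,1}\in C_1\cap\Pi_n$, and $\rho_n\nu_n$ is normal to $C_1$ there. Also
$d_n\perp\Pi_n$, because $\langle d_n,e\rangle=0$ by inspection and
$\langle d_n,\xi_n\rangle=0$ by \eqref{eq:rho}. For $w=2$, we have
$x^{n,2}\in C_2\cap\Pi_n$, $z_2^{n,2}\perp e$ and $z_3^{n,2}=0$. The last
equality also justifies the choice $H^{n,2}=X$ in Step 3.

So this is a run of Algorithm \ref{alg}. Its dual variables have size
$O(s_n^{-b})=O(n^\theta)$, and $x^{n,2}\to\rho e\ne x^*$.
\end{proof}

\end{document}
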